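# Consensus of Nonlinear Systems with Varying Topology and Unbounded Weights: An Osgood Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu recently proved exponential consensus for nonlinear networks with bounded weights $a_{ij}(t,x)$, a Lipschitz vector field and uniformly rooted accumulated graphs. This note determines how far boundedness can be relaxed. Suppose that $a_{ij}\le R(r)a_{ji}+\omega(r)/r$ for agents at distance $r$, where $R\ge1$ is nonincreasing and $\omega$ is a concave modulus. For $n\ge4$ agents, all uniformly rooted systems of this kind reach asymptotic consensus if and only if $R$ is bounded and $\int_0^1dr/\omega(r)=\infty$. They all reach exponential consensus if and only if $R$ is bounded and $\omega(r)=O(r)$. No continuity of the vector field is needed. For $n\ge3$ and one-way weights with a logarithmic singularity, the worst-case decay is polynomial, and we find its exact exponent.

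**Index Terms:** nonlinear consensus, varying topology, singular weights, Osgood condition.

## I. Introduction

Whether a network with changing links reaches agreement depends on which links are present and on how strong they can become. We study the second issue for

$$\dot x_i=\sum_{j\ne i}a_{ij}(t,x)(x_j-x_i),\qquad a_{ij}\ge0,\quad i=1,\dots,n.\tag{1}$$

Unbounded weights arise naturally in (1). For example, an attraction of size $|x_j-x_i|^\alpha$ with $0<\alpha<1$ has a weight that blows up as two agents meet.

One line of work allows one-way links but limits their strength. Moreau [2] treated linear systems with bounded weights. Lin, Francis and Maggiore [4] treated switching among Lipschitz vector fields and, to our recollection, showed by example that continuity alone is insufficient. Later extensions cover unilateral nonlinear interactions [5], weights with bounded integrals over the connectivity windows [6], connectivity along a subsequence of times [7], and decaying excitation [8]. The nonlinear results of [7], [8] still assume bounded weights.

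A second line allows large weights but requires the whole interaction to be reciprocal, either instantaneously [9], with a slowly diverging ratio [10], or on average [11]. Singular weights on digraphs also appear in [12], for a second-order model whose singularity lies in the positions rather than in the averaged variable.

We recall the two results closest to ours. A digraph is *rooted*, or quasi-strongly connected, if some node can be reached from every other node. (This is the notion in the introduction of [1]; the formal definition there is the special case of a star.)

**Theorem 1 (Wu [1, Theorem 3]).** *Let $D$ be compact and forward invariant. Suppose that the weights are measurable in $t$ and uniformly bounded on $[0,\infty)\times D$, and that the vector field is Lipschitz in $x$ with a locally integrable constant. Let $\phi$ be the flow, and let $t_k\uparrow\infty$ have bounded increments. If*

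$$\int_{t_k}^{t_{k+1}}a_{ij}(t,\phi(t,t_k,x))\,dt\ge B_{ij}(x)$$

*for all $k$, $x\in D$ and $i\neq j$, where $B$ is continuous and the graph of each $B(x)$ is rooted, then (1) achieves exponential consensus on $D$.*

**Theorem 2 (Hendrickx and Tsitsiklis [9]).** *Suppose that $\sum_{i\notin S,j\in S}a_{ij}\le K\sum_{i\in S,j\notin S}a_{ij}$ for every set $S$ of agents. Then every solution converges, and $x_i,x_j$ have the same limit whenever $\int_0^\infty a_{ij}\,dt=\infty$ along it.*

Neither theorem applies when bounded one-way links coexist with strong mutual ones, or when the one-way links are themselves singular. We address both situations, with three contributions.

1. We remove the Lipschitz and boundedness hypotheses from Theorem 1. It suffices that the weights split into a cut-balanced part of any size and a one-way part controlled by a concave modulus $\omega$. Uniformly rooted systems then reach exponential consensus if $\omega(r)=O(r)$, and asymptotic consensus if $\int_0^1dr/\omega=\infty$. In each case, rootedness can be weakened to a necessary and sufficient condition (Theorem 3).

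2. For $n\ge3$ and moduli with $\omega(r)/r\to\infty$, we bound the worst-case decay of uniformly rooted systems from both sides (Theorem 4). If the windows have length at most $T$ and the total one-way attraction on an agent has modulus $cr\log(1/r)$, the exact polynomial exponent is $1/(e^{c(n-2)T}-1)$.

3. For $n\ge4$, we show that the conditions on $\omega$ and on the reciprocity ratio are necessary within the class of pairwise bounds described in the abstract (Theorem 5).

We do not treat delays, decaying excitation or reciprocity on average. Our proof starts from the weighted sums of ordered states of [9], [10]. It counts agents at both ends of the group together, in the spirit of the fact that a product of $n-1$ rooted graphs with self-loops is nonsplit [13].

*Organization.* Section II gives the setting and the basic estimates, and Section III the main results. Section IV shows that two further claims of [1], including asymptotic consensus for discontinuous $B$, need additional hypotheses.

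*Notations.* For a set $S$ of agents, $a_S=\sum_{i\in S,\,j\notin S}a_{ij}$, and likewise for other weights. The spread of a state is $\Delta(x)=\max_ix_i-\min_ix_i$. The length of an interval $J$ is $|J|$. Weights under an integral are evaluated along the solution considered, unless stated otherwise.

## II. Preliminary Results

### A. Problem setting

Let $n\ge2$, let $D\subset\mathbb R^n$ be compact, and let $a_{ij}:[0,\infty)\times D\to[0,\infty)$. A *solution* is a locally absolutely continuous function $x:[s,\infty)\to D$, $s\ge0$, along which the weights are measurable and (1) holds almost everywhere. Our results concern every solution. We neither assume uniqueness nor assert existence.

**Definition 1.** The system achieves *asymptotic consensus* if $\Delta(x(s+t))\to0$ as $t\to\infty$, uniformly over solutions and initial times $s$. It achieves *exponential consensus* if there are $C,c>0$ such that every solution satisfies $\Delta(x(s+t))\le Ce^{-ct}\Delta(x(s))$ for all $t\ge0$.

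A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is nondecreasing, and $\omega(r)/r$ is nonincreasing. We call $\omega$

- *Lipschitz* if $\omega(r)/r$ is bounded, and *singular* otherwise;
- *Osgood* if $\int_0^1dr/\omega(r)=\infty$, after the classical uniqueness criterion.

**Assumption A$(K,\omega)$.** Here $K\ge1$ and $\omega$ is a modulus. At every $(t,x)$ one can write $a_{ij}=b_{ij}+u_{ij}$ with $b_{ij},u_{ij}\ge0$ and

$$b_{S^c}\le Kb_S\quad\text{for all }S,\tag{2}$$

$$\sum_{j:\,|x_j-x_i|\le r}u_{ij}\,|x_j-x_i|\le\omega(r)\quad\text{for all }i\text{ and }r\ge0.\tag{3}$$

Bounded weights satisfy this with $b=0$ and $\omega(r)=Cr$. Cut-balanced weights satisfy it with $u=0$.

Let $\Phi_t(r)$ be the solution of $\dot y=-\omega(y)$, $y(0)=r$, which stays at zero if it gets there. This is a semigroup, nondecreasing in $r$ and nonincreasing in $t$. For $r>0$, it vanishes exactly when $t\ge\int_0^rd\rho/\omega(\rho)$. In particular, it stays positive if $\omega$ is Osgood.

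**Lemma 1.**

(a) *If $y\ge0$ is absolutely continuous and $\dot y\ge-\omega(y)$ a.e., then $y(t)\ge\Phi_{t-t'}(y(t'))$ for $t\ge t'$.*

(b) *If $\omega$ is singular and $\tau>0$, then $\Phi_\tau(r)+\tau\omega(\Phi_\tau(r))=o(r)$ as $r\to0$.*

*Proof.* (a) The difference $\Phi_{t-t'}(y(t'))-y(t)$ starts at zero. Since $\omega$ is nondecreasing, its derivative is nonpositive a.e. where it is positive.

(b) Put $q=\omega(r)/r$, which tends to infinity. We have $\omega(y)\ge qy$ on $[0,r]$, so $\Phi_t(r)\le re^{-qt}$. Also

$$\tfrac\tau2\,\omega(\Phi_\tau(r))\le\int_{\tau/2}^{\tau}\omega(\Phi_t(r))\,dt\le\Phi_{\tau/2}(r).$$

The sum in (b) is therefore at most $3re^{-q\tau/2}$. ∎

### B. The Hilbert metric and the ordered state

After a translation, $D$ lies in the open positive orthant. The Hilbert distance from $x$ to $\mathbf 1$ is then $\log(\max_ix_i/\min_ix_i)$, which is comparable to $\Delta(x)$ on $D$. Thus Definition 1 is the Hilbert metric formulation of [1, Lemma 1], made uniform in the initial time. The spread sees only the two extreme agents, so we supplement it with quantities that see the others.

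Fix a solution starting at time $s$, and let $z_1\le\dots\le z_n$ be its ordered components. They are locally absolutely continuous. Two such functions have equal derivatives a.e. on the set where they coincide. Hence, for a.e. $t$, we have $\dot z_i=\dot x_j$ whenever $z_i=x_j$. It follows that $z_1$ is nondecreasing and that $z_n$ and $\Delta$ are nonincreasing.

Put $\ell=z_1(s)$, $h=z_n(s)$, $d=h-\ell$, $L=K+1$ and $\kappa=L^{1-n}/2$. For $1\le p,q\le n$ define

$$V_p=z_1-\ell+\sum_{j=1}^{p-1}L^{-j}(z_{j+1}-z_j),\qquad W_q=h-z_n+\sum_{j=1}^{q-1}L^{-j}(z_{n+1-j}-z_{n-j}).$$

Both are nonnegative and nondecreasing in their index. For $2\le m\le n+1$ set

$$E_m=\min_{p+q=m,\ p,q\ge1}\ \max\{V_p,W_q\}.$$

Informally, $E_m$ is small when $m$ agents, at least one on each side, are near the initial extremes.

**Lemma 2.** *Under Assumption A$(K,\omega)$ the following hold.*

(a) *For $p,q\le n-1$ and a.e. $t$,*

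$$\dot V_p\ge a_{S}(V_{p+1}-V_p)-\omega(V_p),\qquad \dot W_q\ge a_{S'}(W_{q+1}-W_q)-\omega(W_q),$$

*where $S$ consists of the $p$ lowest agents and $S'$ of the $q$ highest, with ties broken arbitrarily.*

(b) *$E_m(t)\ge\Phi_{t-t'}(E_m(t'))$ for $2\le m\le n$ and $t\ge t'\ge s$.*

(c) *At all times, $E_m\le d$ for every $m$, $E_{n+1}\ge\kappa d$, and $\Delta(x(t))\le d-E_2(t)$.*

The proof is in the Appendix.

### C. Accumulated graph

**Definition 2.** The system is *$(\delta,T)$-rooted* if there are times $0=t_0<t_1<\cdots$, with $t_k\to\infty$ and $t_{k+1}-t_k\le T$, such that the following holds. Along every solution defined on a window $[t_k,t_{k+1}]$, the arcs $i\to j$ with $\int_{t_k}^{t_{k+1}}a_{ij}\,dt\ge\delta$ form a rooted graph. The system is *uniformly rooted* if this holds for some $\delta,T>0$.

The graph and its root may depend on the window and on the solution. The systems of Theorem 1 are uniformly rooted. Indeed, a spanning tree of $B(x)$ keeps half of its weights near $x$, and finitely many such neighborhoods cover $D$. Any initial time interval can be merged with the first window.

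If $S,S'$ are disjoint and nonempty, one of them misses the root, so some arc leaves it (cf. [3]). Thus every window of a $(\delta,T)$-rooted system satisfies

$$\int_{t_k}^{t_{k+1}}(a_S+a_{S'})\,dt\ge\delta.\tag{4}$$

We need this only for special pairs. A solution is *$\eta$-split on $J$ by $(S,S')$*, where $S,S'$ are disjoint and nonempty, if throughout $J$ the agents of $S$ lie at least $\eta$ below all other agents, and those of $S'$ lie at least $\eta$ above all other agents. Consider two conditions.

**(C1)** For each $\eta>0$ there are $\delta,T>0$ such that $\int_s^{s+T}(a_S+a_{S'})\,dt\ge\delta$ whenever a solution is $\eta$-split on $[s,s+T]$ by $(S,S')$.

**(C2)** The same holds with "$\eta$-split" replaced by "$\eta\Delta(x(s))$-split", for solutions with $\Delta(x(s))>0$.

By (4), a $(\delta,T)$-rooted system satisfies both, since every interval of length $2T$ contains a window. Connectivity conditions that take the order of the agents into account also appear in [5], for monotone networks.

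## III. Main Results

The following lemma transfers a lower bound from $E_{m+1}$ to $E_m$.

**Lemma 3.** *Assume A$(K,\omega)$. Let $2\le m\le n$, and let $I$ be a compact interval with $\eta:=\min_I(E_{m+1}-E_m)>0$. Then the solution is $\eta$-split on $I$ by a pair $(S,S')$ with the following property. If $J\subset I$ is a compact interval and $\int_J(a_S+a_{S'})\,dt\ge\gamma$ with $0<\gamma\le1$, then*

$$\epsilon+|J|\,\omega(\epsilon)\ge\frac{\gamma\mu}{3},\qquad\text{where }\epsilon=\max_JE_m,\quad\mu=\min_JE_{m+1}.\tag{5}$$

*Proof.* Suppose that two pairs $(p,q)$ and $(p',q')$, with $p<p'$, attain the minimum in $E_m$ at some time in $I$. Then $V_{p+1}\le V_{p'}\le E_m$ and $W_q\le E_m$. This gives $E_{m+1}\le E_m$, a contradiction.

The sets of times at which the various pairs are minimizers are therefore disjoint. They are closed and cover $I$, so one pair $(p,q)$ is the minimizer throughout $I$.

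Since $\max\{V_{p+1},W_q\}\ge E_{m+1}>W_q$, we have $V_{p+1}\ge E_{m+1}$. Hence

$$z_{p+1}-z_p\ge V_{p+1}-V_p\ge E_{m+1}-E_m\ge\eta .$$

By continuity, the set $S$ of the $p$ lowest agents is constant on $I$. The same argument applies to $W$ and the set $S'$ of the $q$ highest agents. The two sets are disjoint because $p+q\le n$.

Inequality (5) is trivial if $\epsilon\ge\mu$. Otherwise, Lemma 2(a) gives, a.e. on $J$,

$$\frac{d}{dt}(V_p+W_q)\ge(a_S+a_{S'})(\mu-\epsilon)-2\omega(\epsilon).$$

We have $0\le V_p+W_q\le2\epsilon$ on $J$. Integration yields $2\epsilon+2|J|\omega(\epsilon)\ge\gamma(\mu-\epsilon)\ge\gamma\mu-\epsilon$, which implies (5). ∎

**Theorem 3.** *Let (1) satisfy Assumption A$(K,\omega)$.*

(i) *If $\omega$ is Osgood, the system achieves asymptotic consensus if and only if (C1) holds.*

(ii) *If $\omega$ is Lipschitz, the system achieves exponential consensus if and only if (C2) holds.*

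*In particular, a $(\delta,T)$-rooted system achieves asymptotic consensus in case (i) and exponential consensus in case (ii). In the latter case, the constants depend only on $n,K,\omega,\delta,T$.*

*Proof.* Necessity is immediate. For large $T$, consensus makes $\Delta(x(s+T))$ smaller than $\eta$, or than $\eta\Delta(x(s))$, so no solution is split on $[s,s+T]$. We prove sufficiency.

(i) Fix $d_*>0$ and consider any solution with $d\ge d_*$. We find constants $\mu_m>0$ and $\theta_m\ge0$, independent of the solution, such that

$$E_m(t)\ge\mu_m\quad\text{for all }t\ge s+\theta_m.\tag{6}$$

By Lemma 2(c), we may take $\mu_{n+1}=\kappa d_*$ and $\theta_{n+1}=0$.

Suppose that (6) holds for $m+1$. Take $\delta\le1$ and $T$ from (C1) with $\eta=\mu_{m+1}/2$. Define $\epsilon_m>0$ by

$$\epsilon_m+T\omega(\epsilon_m)=\delta\mu_{m+1}/3 .$$

Let $t\ge s+\theta_{m+1}+T$ and $J=[t-T,t]$. If $\max_JE_m<\epsilon_m$, then $E_{m+1}-E_m\ge\mu_{m+1}/2$ on $J$. Lemma 3 and (C1) then give (5) with $\gamma=\delta$, contradicting the definition of $\epsilon_m$.

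Thus $E_m\ge\epsilon_m$ somewhere in $J$. By Lemma 2(b), (6) holds with

$$\mu_m=\Phi_T(\epsilon_m),\qquad\theta_m=\theta_{m+1}+T.$$

The Osgood condition ensures $\mu_m>0$.

For $m=2$ we obtain $\Delta(x(s+\theta_2))\le d-\mu_2$. The argument can be restarted at any time. So the spread, which is bounded on $D$, falls below $d_*$ within a time independent of the solution.

(ii) We may enlarge $\omega$ to $\omega(r)=Cr$. Let $d>0$ and repeat the induction with $\mu_m=c_md$ and $c_{n+1}=\kappa$. At step $m$, take $\delta\le 1$ and $T$ from (C2) with $\eta=c_{m+1}/2$. That condition applies because $\eta d\ge\eta\Delta(x(t-T))$. We obtain

$$c_m=\frac{\delta e^{-CT}}{3(1+CT)}\,c_{m+1},$$

which does not depend on $d$. Hence $\Delta(x(s+\theta_2))\le(1-c_2)\Delta(x(s))$, and iteration gives exponential consensus. ∎

Theorem 1 follows from (ii) with $b=0$. The next corollary can be checked without knowing the solutions.

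**Corollary 1.** *Assume A$(K,\omega)$ with $\omega$ Osgood. Suppose that $a_{ij}(t,x)\ge c_{ij}(t)\psi(|x_i-x_j|)$ for $x_i\ne x_j$. Here $\psi$ is continuous and positive on $(0,\infty)$, and the measurable weights $c_{ij}\ge0$ are uniformly rooted. Then (1) achieves asymptotic consensus. Consensus is exponential if, in addition, $\omega$ is Lipschitz and $\liminf_{r\to0}\psi(r)>0$.*

*Proof.* In an $\eta$-split solution, links leaving $S$ or $S'$ have lengths in $[\eta,\max_D\Delta]$. There $\psi$ has a positive lower bound, so (4) for the weights $c_{ij}$ gives (C1). Under the additional hypotheses the bound is independent of $\eta$, which gives (C2). ∎

**Example 1.** Let $0<\alpha<1$ and consider

$$\dot x_i=\sum_jc_{ij}(t)(x_j-x_i)+\sum_jk_{ij}(t,x)\operatorname{sgn}(x_j-x_i)|x_j-x_i|^\alpha ,$$

where the weights $c_{ij}\ge0$ are bounded and uniformly rooted. If $k_{ij}=k_{ji}\ge0$, Theorem 3 gives exponential consensus at a rate independent of $k$ and $\alpha$. In general, neither Theorem 1 nor Theorem 2 applies here. Without symmetry, consensus can fail even for $k_{ij}\in\{0,1\}$, as the construction in Theorem 4(ii) with $\omega(r)=r^\alpha$ shows.

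For singular moduli, the worst-case progress is governed by the scalar flow $\Phi$ at the critical time $(n-2)T$.

**Theorem 4.** *Let $n\ge3$, $K\ge1$ and $\delta,T>0$, and let $\omega$ be singular.*

(i) *For each $\lambda>(n-2)T$ there are $d_0,\theta>0$ with the following property. In every $(\delta,T)$-rooted system satisfying A$(K,\omega)$, every solution with $d=\Delta(x(s))\le d_0$ satisfies*

$$\Delta(x(s+\theta))\le d-\Phi_\lambda(d).$$

(ii) *For each $0<\lambda<(n-2)T$ and each sufficiently small $d_0>0$, there is a $T$-periodic, $(\delta,T)$-rooted system on $[0,d_0]^n$ that satisfies A$(K,\omega)$ with $b=0$. It has a solution for which the numbers $\Delta_k=\Delta(x(kT))$ are positive, $\Delta_0=d_0$, and*

$$\Delta_k-\Delta_{k+1}\le\Phi_\lambda(\Delta_{k+1})\quad\text{for all }k\ge0.\tag{7}$$

*Proof.* Write $\nu=n-2$.

(i) We may assume $\delta\le1$ and $d>0$. Choose an integer $N$ such that $\tau=T/N$ satisfies $\nu T+3n\tau\le\lambda$. By Lemma 1(b), choose $d_0$ such that

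$$\Phi_\tau(r)\le\kappa r,\qquad\Phi_\tau(r)+\tau\omega(\Phi_\tau(r))<\frac{\delta r}{3N}\qquad(0<r\le d_0).\tag{8}$$

Let $I_0,I_1,\dots$ be the consecutive windows contained in $[s,\infty)$.

*Step 1: each window contains a transfer at each level.* For every $k$ and $2\le m\le n$ there is a compact interval $J_m^k\subset I_k$, of length at most $\tau$, such that

$$\max_{J_m^k}E_m\ge\Phi_\tau\Big(\min_{J_m^k}E_{m+1}\Big).\tag{9}$$

If $E_m\ge E_{m+1}$ at some point of $I_k$, take that point. Otherwise, Lemma 3 provides a pair $(S,S')$ on $I_k$. Cut $I_k$ into $N$ equal pieces. By (4), the integral of $a_S+a_{S'}$ over one of them is at least $\delta/N$. On that piece, (5) and (8) give (9).

*Step 2: some transfers occur in quick succession.* A *relay* is a sequence $J_n,J_{n-1},\dots,J_2$, with $J_m\in\{J_m^k:k\ge0\}$, in which each interval ends no later than the next begins. We claim that the first $(N+1)\nu$ windows contain a relay with

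$$\max J_2-\min J_n\le\nu T+n\tau.\tag{10}$$

Suppose first that $J_{m+1}^k$ ends no later than $J_m^k$ begins, for some $k\in\{\nu,2\nu,\dots,N\nu\}$ and some $2\le m\le n-1$. Use both intervals. Take the higher levels from the preceding windows and the lower levels from the following windows, one level per window. This relay has $n-1$ levels in $\nu$ consecutive windows, with indices between $k-\nu+1$ and $k+\nu-1$. So the claim holds.

Otherwise, put $\sigma_m^k=\min J_m^k$. For all these $k$ and $m$ we have $\sigma_m^k\le\sigma_{m+1}^k+\tau$, and hence

$$\max J_2^k\le\sigma_n^k+(n-1)\tau .$$

The $N$ differences $\sigma_n^{(j+1)\nu}-\sigma_n^{j\nu}$, $0\le j<N$, sum to at most $(N\nu+1)T$. One of them is therefore at most $\nu T+\tau$. For that $j$, the intervals $J_m=J_m^{\,j\nu+n-m}$ form a relay satisfying (10).

*Step 3: propagation along the relay.* Put $\sigma=\min J_n$ and $\beta_m=(2(n+1-m)+1)\tau$. We show by downward induction that

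$$E_m(t)\ge\Phi_{t-\sigma+\beta_m}(d),\tag{11}$$

for $t\ge\sigma$ if $m=n+1$, and for $t\ge\max J_m$ if $m\le n$. The case $m=n+1$ follows from $E_{n+1}\ge\kappa d\ge\Phi_\tau(d)$.

Assume (11) for $m+1$. It is valid on all of $J_m$. With $\bar t=\max J_m$, inequality (9) gives a time $t^*\in J_m$ such that

$$E_m(t^*)\ge\Phi_{\bar t-\sigma+\beta_{m+1}+\tau}(d).$$

Lemma 2(b) and $\bar t-t^*\le\tau$ now give (11) for $m$.

By (10) and (11), $E_2(\max J_2)\ge\Phi_{\nu T+3n\tau}(d)\ge\Phi_\lambda(d)$. Lemma 2(c) proves (i) with $\theta=((N+1)\nu+1)T$.

(ii) Choose $\tau>0$ so small that $T'=T-(n-1)\tau$ satisfies $\nu T'-\tau\ge\lambda$. By singularity and Lemma 1(b), for small $d_0$ we have

$$\delta r/\tau\le\omega(r),\qquad\Phi_\tau(e^{(n-1)\delta}r)\le r\qquad(0\le r\le d_0).\tag{12}$$

Define $T$-periodic weights as follows, all others being zero.

- On $[(i-1)\tau,i\tau)$, for $1\le i\le n-1$, let $a_{i,i+1}=\delta/\tau$.
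- On $[(n-1)\tau,T)$, for $2\le i\le n-1$ and $x_i\ne x_1$, let $a_{i1}=\omega(|x_i-x_1|)/|x_i-x_1|$.

The path $1\to2\to\dots\to n$ makes the system $(\delta,T)$-rooted. Each agent has at most one neighbor at a time, so (12) gives (3) with $u=a$.

Start from $(0,\dots,0,d_0)$. Agent $n$ never moves. In each period, agent $i<n$ first covers the fraction $1-e^{-\delta}$ of its distance to agent $i+1$, which has not yet moved. The last phase then applies $\Phi_{T'}$ to $x_i-x_1$ for $2\le i\le n-1$. The order of the agents is preserved. With $y_i^k=x_i(kT)-x_1(kT)$, we have $y_n^k=\Delta_k$ and

$$y_i^{k+1}\le\Phi_{T'}(y_{i+1}^k)\quad(2\le i\le n-1),\qquad\Delta_k-\Delta_{k+1}=(1-e^{-\delta})\,y_2^k .$$

In particular, $\Delta_{k+1}\ge e^{-\delta}\Delta_k>0$. For $k<\nu$ the recursion gives $y_2^k=0$. For $k\ge\nu$ it gives, together with (12),

$$y_2^k\le\Phi_{\nu T'}(\Delta_{k-\nu})\le\Phi_{\nu T'}\big(e^{(n-1)\delta}\Delta_{k+1}\big)\le\Phi_{\nu T'-\tau}(\Delta_{k+1})\le\Phi_\lambda(\Delta_{k+1}).$$

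This proves (7). ∎

**Corollary 2.** *Let $n\ge3$, let $\omega(r)=cr\log(1/r)$ near $0$ with $c>0$, and put*

$$\gamma_*=\frac1{e^{c(n-2)T}-1}.$$

*Consider the $(\delta,T)$-rooted systems satisfying A$(K,\omega)$. For each $\gamma<\gamma_*$, every solution satisfies $\Delta(x(t))=O(t^{-\gamma})$. For each $\gamma>\gamma_*$, one of these systems has a solution with $\liminf_{t\to\infty}t^\gamma\Delta(x(t))>0$.*

*Proof.* For small $r$ we have $\Phi_\lambda(r)=r^{e^{c\lambda}}$. Therefore $F(r)=\int_r^{d_0}d\rho/\Phi_\lambda(\rho)$ is of exact order $r^{1-e^{c\lambda}}$ as $r\to0$.

By Theorem 3, every solution has spread at most $d_0$ from some time $s$ on. Since $\Phi_\lambda$ is nondecreasing, Theorem 4(i) gives $F(\Delta(x(s+k\theta)))\ge k$. For the solution in Theorem 4(ii), inequality (7) gives $F(\Delta_k)\le k$. In each case, given $\gamma>0$, take $\lambda$ with $e^{c\lambda}-1=1/\gamma$. ∎

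The exponent depends on neither $\delta$ nor $K$. Our last theorem shows that both parts of Assumption A are needed.

**Theorem 5.** *Let $n\ge4$, let $R:(0,\infty)\to[1,\infty)$ be nonincreasing, and let $\omega$ be a modulus. Consider all uniformly rooted systems (1), on all compact sets $D$, that satisfy*

$$a_{ij}(t,x)\le R(r)\,a_{ji}(t,x)+\frac{\omega(r)}r\qquad\text{whenever }r=|x_i-x_j|>0.\tag{13}$$

(i) *They all achieve asymptotic consensus if and only if $R$ is bounded and $\omega$ is Osgood.*

(ii) *They all achieve exponential consensus if and only if $R$ is bounded and $\omega$ is Lipschitz.*

*Proof. Sufficiency.* Suppose that $R\le K$, and put $b_{ij}=\min\{a_{ij},Ka_{ji}\}$. Then $b_{ij}\le Kb_{ji}$, which gives (2). The remainder satisfies $u_{ij}|x_i-x_j|\le\omega(|x_i-x_j|)$. So A$(K,(n-1)\omega)$ holds, and Theorem 3 applies.

*Necessity of the conditions on $\omega$.* The system of Theorem 4(ii) satisfies (13) for every $R$. If $\omega$ is not Osgood, it is singular, and $\Phi_\lambda$ vanishes on $[0,d_0]$ for small $d_0$. Then (7) gives $\Delta_k=d_0$ for all $k$.

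For any singular $\omega$, (7) and Lemma 1(b) show that either $\Delta_k\not\to0$ or $\Delta_k/\Delta_{k+1}\to1$. Both exclude exponential consensus.

*Necessity of bounded $R$.* Suppose that $R(r)\to\infty$ as $r\to0$. As in [9, Example 1], we prescribe a trajectory and read off the weights. Here the large ratios must occur only between nearby agents.

Let $\varepsilon(t)=e^{-t}/n$. Choose a nonincreasing sequence with $0<\rho_k\le\varepsilon(k+1)$ and $R(\rho_k)\ge4/\varepsilon(k+1)$. Let $g$ be the piecewise linear function with $g(k)=\rho_k$, and let $\dot g$ be its right derivative. Then

$$0<g\le\varepsilon,\qquad-1\le\dot g\le0,\qquad R(g)\ge4/\varepsilon,$$

and $w:=2+\varepsilon-2g-\dot g$ lies in $[1,4]$. In $D=[-2,2]^n$, set

$$x_1=\dots=x_{n-3}=-x_n=-1-\varepsilon,\qquad x_{n-2}=-x_{n-1}=-1-\varepsilon+g .$$

Substitution shows that this solves (1) with the following nonzero weights, where $i\le n-3$:

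$$a_{n-2,n-1}=a_{n-1,n-2}=1,\qquad a_{i,n-2}=a_{n,n-1}=\frac\varepsilon g,$$

$$a_{n-2,i}=\frac{w}{(n-3)g},\qquad a_{n-1,n}=\frac wg .$$

Each weight in the last line lies between $\varepsilon/g$ and $R(g)\varepsilon/g$. At states where its two agents are at distance $r>0$, cap it at $R(r)\varepsilon/g$. This changes nothing along the trajectory, and it makes $a_{ij}\le R(|x_i-x_j|)a_{ji}$ hold whenever $x_i\neq x_j$.

At every state and time, the links form a fixed undirected tree with all weights at least $1$. The system is thus uniformly rooted and satisfies (13), yet $\Delta(x(t))\ge2$ for all $t$. ∎

## IV. Two Counterexamples

Theorem 3 of [1] also asserts asymptotic consensus when $B$ is not continuous. Under the stated regularity this can fail, so the uniformity in (C1) cannot be omitted.

**Example 2.** Let $n=2$, $D=[0,3]^2$, $t_k=k$, $y=x_1-x_2$ and $\zeta(t)=\exp(e^{-t})$. Put

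$$a_{21}=0,\qquad a_{12}=\min\{1,\ e^{-t}+e^t|y-\zeta(t)|\}.$$

The weights are bounded, and the vector field has a locally integrable Lipschitz constant.

Start at time $k$ from $y_0$. If $y_0\le1$, then $a_{12}=1$ from then on, because $y$ stays at most $1$ and $\zeta(t)-1\ge e^{-t}$. If $y_0>1$, the bound $|\dot y|\le3$ keeps $y\ge(y_0+1)/2$ for a time $(y_0-1)/6$. For all large $k$, we have $a_{12}=1$ during that time. Since $a_{12}>0$ everywhere, it follows that

$$B_{12}(x):=\inf_k\int_k^{k+1}a_{12}(t,\phi(t,k,x))\,dt>0\quad\text{for every }x\in D.$$

Nevertheless, $y=\zeta$ is a solution, and it tends to $1$.

Corollary 1 of [1] replaces the integral along the flow by an integral at a frozen state. This is also insufficient, which is why our Corollary 1 bounds the weights before integrating.

**Example 3.** Let $n=3$, $D=[0,1]^3$ and $p(t)=\frac12+\frac14\sin t$. Take the nonzero weights

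$$a_{12}=a_{32}=(x_2-p(t))^2,\qquad a_{23}=p+\dot p,\qquad a_{21}=1-p-\dot p .$$

They are smooth, bounded and nonnegative. At each frozen $x$, the integrals of $a_{12}$ and $a_{32}$ over a period are at least $\pi/16$, so the frozen accumulated graph contains a fixed star. Yet $x(t)=(0,p(t),1)$ is a solution.

## V. Conclusion

In a uniformly rooted network, cut-balanced interactions need no bound. One-way interactions controlled by a concave modulus guarantee asymptotic consensus under the Osgood condition, and exponential consensus under the Lipschitz condition. For $n\ge4$, these thresholds are exact among bounds of the form (13). It remains open whether the results extend to interactions that are cut-balanced only on average.

## VI. Appendix

*Proof of Lemma 2.* (a) Fix a time at which the derivatives of the ordered components agree with those of the agents. Relabel the agents so that $x_i=z_i$. Put $g_j=z_{j+1}-z_j$ and $S_j=\{1,\dots,j\}$. Then $V_p=\sum_i\pi_i(z_i-\ell)$, where

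$$\pi_i=KL^{-i}\ \ (i<p),\qquad\pi_p=L^{1-p},\qquad\pi_i=0\ \ (i>p).$$

These coefficients sum to one and satisfy $\pi_j\ge K\pi_{j+1}$.

For the cut-balanced part we use the computation of [9, Lemma 2] and [10, Lemma 9]. Writing each difference as a sum of gaps and applying (2),

$$\begin{aligned}\sum_{i,l}\pi_ib_{il}(z_l-z_i)&=\sum_{j=1}^{n-1}g_j\Big(\sum_{i\le j<l}\pi_ib_{il}-\sum_{l\le j<i}\pi_ib_{il}\Big)\\&\ge\sum_{j=1}^{n-1}g_j\big(\pi_jb_{S_j}-\pi_{j+1}b_{S_j^c}\big)\ \ge\ \pi_pg_pb_{S_p}.\end{aligned}$$

For the one-way part, let $i\le p$. Every agent below $i$ is within distance $z_i-\ell$ of it, so (3) gives

$$\sum_lu_{il}(z_l-z_i)\ge g_p\sum_{l>p}u_{il}-\omega(z_i-\ell).$$

Multiply by $\pi_i\ge\pi_p$ and sum over $i\le p$. Concavity gives $\sum_i\pi_i\omega(z_i-\ell)\le\omega(V_p)$. Adding the two parts,

$$\dot V_p\ge\pi_pg_pa_{S_p}-\omega(V_p).$$

Since $\pi_pg_p=L(V_{p+1}-V_p)$ and $L\ge1$, this proves the claim for $V_p$. The claim for $W_q$ follows by applying the same argument to $-x$.

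(b) By (a) and Lemma 1(a), the stated bound holds for every $V_p$ and $W_q$ with $p,q\le n-1$. Since $\Phi_{t-t'}$ is nondecreasing, the bound passes to maxima and minima.

(c) The definitions give

$$2\kappa(z_p-\ell)\le V_p\le z_p-\ell,\qquad2\kappa(h-z_{n+1-q})\le W_q\le h-z_{n+1-q}.$$

Hence $E_m\le d$. If $p+q=n+1$, then $V_p+W_q\ge2\kappa d$, so $E_{n+1}\ge\kappa d$. Finally, $\Delta=d-V_1-W_1\le d-E_2$. ∎

## References

[1] D. Wu, "Consensus of a class of nonlinear systems with varying topology: A Hilbert metric approach," arXiv:2505.10795, 2025.

[2] L. Moreau, "Stability of continuous-time distributed consensus algorithms," *Proc. 43rd IEEE Conf. Decision and Control*, 2004.

[3] L. Moreau, "Time-dependent unidirectional communication in multi-agent systems," arXiv:math/0306426, 2003.

[4] Z. Lin, B. Francis and M. Maggiore, "State agreement for continuous-time coupled nonlinear systems," *SIAM J. Control Optim.*, vol. 46, pp. 288–307, 2007.

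[5] S. Manfredi and D. Angeli, "Necessary and sufficient conditions for consensus in nonlinear monotone networks with unilateral interactions," *Automatica*, vol. 77, 2017.

[6] A. V. Proskurnikov and G. C. Calafiore, "Delay robustness of consensus algorithms: Continuous-time theory," *IEEE Trans. Autom. Control*, vol. 68, pp. 5301–5316, 2023.

[7] M. Bentaibi, L. Caravenna, J.-P. A. Gauthier and F. Rossi, "Consensus in multiagent systems under communication failure," arXiv:2410.10486, 2024.

[8] C. Cicolani, E. Continelli and C. Pignotti, "Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs," arXiv:2608.27263, 2026.

[9] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013. Numbering follows the extended version, arXiv:1102.2361.

[10] S. Martin and A. Girard, "Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights," *SIAM J. Control Optim.*, vol. 51, 2013. Numbering follows arXiv:1105.2755.

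[11] S. Martin and J. M. Hendrickx, "Continuous-time consensus under non-instantaneous reciprocity," arXiv:1409.8332, 2014.

[12] J. Jung, H. Kang, W. Lim and E. Shin, "Global existence and emergent dynamics of singular Cucker–Smale model on general digraphs," arXiv:2611.22255, 2026.

[13] B. Charron-Bost, M. Függer and T. Nowak, "Approximate consensus in highly dynamic networks: The role of averaging algorithms," *Proc. ICALP*, 2015.
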